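# Exact Discrete Filtering by Branching: the Optimal Growth Rate for Smooth Positive Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Particle filters reach the conditional distribution of a signal only as the number of particles tends to infinity. We show that this distribution is exactly the law of one particle in a finite branching system, even when the transitions of the signal depend on the filter, and we determine how fast the system must branch. The transition densities are assumed to be smooth in the measure and to satisfy upper and lower bounds. Smooth strongly mixing kernels qualify, as do Gaussian kernels with bounded mean field drift when the likelihood ratios are bounded. Let $\lambda$ be the exponential growth rate of the total variation Lipschitz constant of the filtering flow. The least growth rate of a branching representation valid for all initial laws is $\max(\lambda,2\lambda)$. In particular, a subcritical representation exists if and only if $\lambda<0$. In that case, given the stability constants and access to the densities, we draw independent exact samples of the filter with a mean number of calls to the model that is bounded uniformly in time. For signals that do not depend on the filter, $\lambda<0$ follows from our assumptions.

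**AMS Subject Classification (2020):** 93E11, 60J80, 65C05, 65C35

**Keywords:** Filtering, Branching Algorithms, Perfect Simulation, Bernoulli Factories, McKean–Vlasov Chains, Lyapunov Exponents

## 1 Introduction

In discrete time, the conditional law $\widehat\eta_n$ of a signal given the observations up to time $n$ is computed by alternating prediction and updating. Crisan, Del Moral and Lyons [7] studied a general form of this recursion, in which the transition of the signal may depend on the filter. Let $E$ be a measurable space and $\mathbf M_1(E)$ the set of probability measures on it. The recursion is

$$\widehat\eta_n=\Phi_n(\widehat\eta_{n-1}),\qquad \Phi_n(\mu)f=\frac{\mu K_{n,\mu}(g_nf)}{\mu K_{n,\mu}(g_n)},\tag{1}$$

where the $K_{n,\mu}$ are Markov kernels and $g_n\ge0$ is the likelihood of the $n$th observation. If $K_{n,\mu}$ does not depend on $\mu$, this is the ordinary filter. If $g_n\equiv1$, it is a McKean–Vlasov chain.

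In [7], system (1) is approximated by a population of random size whose members branch and interact, and the question of how best to choose the branching is raised. Each branching step there is conditionally unbiased, but the interaction biases the result at every finite population size. We ask whether branching alone can solve (1) without error, and how much branching this takes.

A **branching mechanism** for a map $\Phi$ of $\mathbf M_1(E)$ into itself consists of a random integer $J\ge0$ and Markov kernels $M_j$ from $E^j$ to $E$ such that

$$\Phi(\mu)=\sum_{j\ge0}P(J=j)\,\mu^{\otimes j}M_j\qquad\forall\mu\in\mathbf M_1(E).\tag{2}$$

It makes one particle of law $\Phi(\mu)$ out of $J$ independent particles of law $\mu$. Iterating gives a Galton–Watson tree that grows towards the past. Let $b(\Phi)$ be the infimum of $E[J]$ over all mechanisms for $\Phi$. Put $\Phi_{p,n}=\Phi_n\circ\dots\circ\Phi_{p+1}$ and

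$$b_m=\sup_{p\ge0}b(\Phi_{p,p+m}),\qquad L_m=\sup_{p\ge0}\mathrm{Lip}(\Phi_{p,p+m}),\qquad\lambda=\lim_{m\to\infty}\frac1m\log L_m .$$

Lipschitz constants refer to total variation. The limit exists in $[-\infty,\infty)$ when $L_1<\infty$, because $L_m$ is submultiplicative.

Under the positivity and smoothness conditions (H1) and (H2) of section 4, we prove that

$$\lim_{m\to\infty}\frac1m\log b_m=\max(\lambda,2\lambda).\tag{3}$$

So the tree can be made subcritical precisely when the flow is exponentially stable. The interaction need not be weak. The proof is constructive, and under the same conditions it has the following consequences.

- If $\lambda<0$, an exact sample of $\widehat\eta_n$ has bounded mean cost, uniformly in $n$, and an exact sample of the conditional path has mean cost $O(n)$. Ordinary filters always have $\lambda<0$.
- If $\lambda\ge0$, the mean cost of an exact sample can be made $O(e^{(2\lambda+\delta)n})$ for any $\delta>0$.
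- A locally exponentially stable equilibrium of a time homogeneous system can be sampled exactly at finite mean cost, starting from a law in its basin, even if other equilibria exist.

The cost counts calls to the model and not arithmetic. The algorithms use the transition densities and need bounds on the stability constants. The constants in our cost bounds are large, and we make no claim of practical efficiency.

Tree expansions of nonlinear equations go back to Wild [23] and McKean [17]. The recursive tree processes of [1, 16] take a mechanism of the form (2) as given, whereas our problem is to find the best one. For linear Markov chains, Foss and Tweedie [10] showed that the backward coupling of Propp and Wilson [21] is possible exactly under uniform ergodicity. The case $\lambda<0$ of (3) is a nonlinear counterpart of their theorem. Subcritical backward recursions are used for Gibbs measures in [9], and under spatial mixing in [3]. Spatial mixing is combined with Bernoulli factories in [2]. For ordinary state space models, exact path samplers are given in [4, 5, 15] and samplers with exponentially small error in [11]. These work through the whole observation record and do not treat kernels that depend on $\mu$. The time uniform estimates of [8] concern approximate samples. We know of no earlier result that derives exact simulation of (1) from stability, or that identifies the rate (3).

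Our main tool is a Bernoulli factory on $\mathbf M_1(E)$ whose consumption of samples is controlled by four derivatives and does not depend on $E$. Factories for one coin are developed in [14, 19, 12], and for finitely many coins in [20]. We borrow three ideas:

- the approximation of successive residuals by polynomials of geometrically increasing degree, from Holtz, Nazarov and Peres [12];
- the iteration of Bernstein operators, from bootstrap bias correction (see [13]);
- the random choice of one term of a series, from [22].

The square behind the rate $2\lambda$ is the familiar price of amplifying a small difference of probabilities, as in [18].

The paper is organized as follows. Section 2 constructs a mechanism for a single map. Section 3 proves (3) and the exact simulation theorems for general sequences of maps. Section 4 applies them to filtering and ends with examples.

## 2 Branching Particle Systems

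We write $\|f\|$ for the supremum norm of a function. For a signed measure $\alpha$ of total mass zero we put $\|\alpha\|=\sup_B|\alpha(B)|$. The empirical measure of $x\in E^N$ is $e(x)$.

### 2.1 Description of the model

A **call** is an evaluation of one of the functions defining the model, a draw from $\widehat\eta_0$, or a draw from one of the reference laws introduced below. The **cost** of an algorithm is its number of calls. Arithmetic and auxiliary random variables with known laws are not counted.

A **procedure** has two stages. It first draws a seed $\omega$ from a known law, and the seed fixes a number $J(\omega)$. It then receives $J$ points of $E$, its **inputs**, and possibly a parameter $s$, and computes an output using calls and further randomness. We require that:

- $J$ has finite moments of all orders;
- given the seed, the mean cost is at most $c(\omega)$ for all inputs and all $s$, where $E[c]<\infty$.

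Suppose that the inputs are independent with law $\mu$. A procedure is a **sampler** for $\Phi$ if, for every $\mu$, its output has law $\Phi(\mu)$. A sampler defines a mechanism (2). A procedure is an **estimator** of a real function $F(\mu,s)$ if its output lies in a fixed interval $[-A,A]$ and has mean $F(\mu,s)$ for all $\mu$ and $s$. We then call $F$ **estimable**. The bound $A$ and the law of $(J,c)$ are the **data** of the estimator.

Sums and products of estimable functions are estimable, by independent runs. So are integrals in the parameter, either against a law that we can draw from or against $\mu$, which takes one more input.

Fix $\varepsilon\in(0,1]$, a measurable partition $(E_l)_{l\ge0}$ of $E$, and a probability vector $(w_l)$ such that

$$w_0>0,\qquad\sum_l2^{rl}w_l<\infty\quad\forall r\ge1.\tag{4}$$

A **reference law** is a probability $\nu$ with $\nu(E_l)=w_l$, whose conditional laws $\nu^l=\nu(\,\cdot\mid E_l)$ can be drawn from in one call. The simplest case is $E_0=E$.

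A map $\Phi$ is **admissible** if $\Phi(\mu)(dz)=F(\mu,z)\nu(dz)$, where $\nu$ is a reference law, $F$ is estimable, and

$$F(\mu,z)\ge\varepsilon2^{-l}\qquad\forall\mu\in\mathbf M_1(E),\ z\in E_l.\tag{5}$$

### 2.2 Smooth functions of a measure

A bounded measurable function $F=F^{(0)}$ on $\mathbf M_1(E)$ is **smooth** if there are bounded measurable functions $F^{(r)}$ on $\mathbf M_1(E)\times E^r$, $r\ge1$, with

$$F^{(r)}(\mu';x)-F^{(r)}(\mu;x)=\int_0^1\!\!\int F^{(r+1)}(\mu+t(\mu'-\mu);x,y)\,(\mu'-\mu)(dy)\,dt\qquad\forall r\ge0 .$$

For measures $\alpha_i$ of mass zero, let $D^rF(\mu)[\alpha_1,\dots,\alpha_r]$ be the integral of $F^{(r)}(\mu;\cdot)$ against $\alpha_1\otimes\dots\otimes\alpha_r$. Put $[F]_0=\|F\|$ and

$$[F]_r=\sup_{\mu,x,y}\big|D^rF(\mu)[\delta_{x_1}-\delta_{y_1},\dots,\delta_{x_r}-\delta_{y_r}]\big|.$$

By the Jordan decomposition, $\alpha/\|\alpha\|$ is an average of measures $\delta_x-\delta_y$. Hence $[F]_r$ is the supremum over $\mu$ of the norm of the multilinear form $D^rF(\mu)$. When $F$ has a parameter, the suprema include the parameter.

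An estimable function has the form

$$F(\mu)=\sum_jP(J=j)\,\mu^{\otimes j}f_j,\qquad\|f_j\|\le A.\tag{6}$$

Differentiating term by term shows that it is smooth, with $[F]_r\le2^rA\,E[J^r]$.

The Bernstein operator is $B_NF(\mu)=\int F(e(x))\,\mu^{\otimes N}(dx)$. For $r=0$, the next lemma is the usual bias estimate for empirical measures (see [6]).

**Lemma 2.1** *For smooth $F$, $N\ge1$ and $r\ge0$, we have $[B_NF]_r\le[F]_r$ and*

$$[F-B_NF]_r\le\frac1N\left(\frac{r(r-1)}2[F]_r+r[F]_{r+1}+\frac12[F]_{r+2}\right).\tag{7}$$

**Proof:**
If $N<r$, then $D^rB_NF=0$ and $r(r-1)/2\ge N$, so both claims hold. Let $N\ge r$. Fix $\beta_i=\delta_{x_i}-\delta_{y_i}$ and put $H(\mu)=D^rF(\mu)[\beta_1,\dots,\beta_r]$. Differentiating $\mu^{\otimes N}$ produces a mixed difference of $F$ with steps $\beta_i/N$. Writing this difference as an integral gives

$$D^rB_NF(\mu)[\beta_1,\dots,\beta_r]=\frac{N(N-1)\cdots(N-r+1)}{N^r}\;E\,H\Big(\frac1N\sum_{i=1}^N\zeta_i\Big).$$

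The $\zeta_i$ are independent. For $i\le r$, $\zeta_i$ is uniform on the segment from $\delta_{y_i}$ to $\delta_{x_i}$. For $i>r$, $\zeta_i=\delta_{X_i}$ with $X_i$ of law $\mu$. The prefactor is at most $1$, which proves the first claim.

The prefactor also differs from $1$ by at most $r(r-1)/(2N)$. Now replace the $\zeta_i$ by $\mu$, one at a time. Each of the first $r$ replacements changes the expectation by at most $[F]_{r+1}/N$. For $i>r$, expand about the measure in which $\zeta_i$ has been replaced. The linear term has mean zero, since $E\zeta_i=\mu$, and the remainder is at most $[F]_{r+2}/(2N^2)$. Adding these errors gives (7). ∎

**Lemma 2.2** *Let $F$ be smooth and $N_k=4^kN_0$. Define $F_0=F$ and $F_{k+1}=F_k-B_{N_k}F_k$. Then*

$$F=\sum_{k<K}B_{N_k}F_k+F_K,\tag{8}$$

$$\|F_1\|\le\frac{[F]_2}{2N_0},\qquad\|F_k\|\le\frac{28}{8^kN_0^2}\max_{2\le r\le4}[F]_r\quad(k\ge2).\tag{9}$$

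*More generally, there are absolute constants $C_i$ such that*

$$\|F_k\|\le C_i\,2^kN_k^{-i}\max_{2\le r\le2i}[F]_r\qquad(k\ge i\ge1).\tag{10}$$

**Proof:**
The sum in (8) telescopes. Lemma 2.1 gives $[F_k]_r\le2^k[F]_r$ and $\|F_k\|\le[F_{k-1}]_2/(2N_{k-1})$. For $k\ge2$, (7) with $r=2$ gives

$$[F_{k-1}]_2\le\frac72\,\frac{2^{k-2}}{N_{k-2}}\max_{2\le r\le4}[F]_r .$$

Since $N_{k-1}N_{k-2}=16^kN_0^2/64$, we obtain (9). Applying (7) $i$ times in the same way proves (10). ∎

We need two finite dimensional consequences. The first is a version of the linear Bernoulli factory of [14, 19] in which the number of tosses is chosen in advance.

**Lemma 2.3** *Let $0<a\le1/2$. There is a random integer $T$, with $E[T^r]\le C_ra^{-2r}$ for all $r$, that has the following property. After drawing $T$ and tossing $T$ times a coin with unknown probability of heads $\theta\in[\frac12+a,1]$, one can return heads with probability $\theta-\frac12$.*

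**Proof:**
Fix a smooth nondecreasing function $\psi$ equal to $1/2$ on $(-\infty,0]$ and to the identity on $[1,\infty)$. Put $f(\theta)=a\psi((\theta-\frac12)/a)$, and view it as a function on $\mathbf M_1(\{0,1\})$. Then $a/2\le f\le1/2$, and $[f]_r\le C_ra^{1-r}$ for $r\ge1$. On $[\frac12+a,1]$ we have $f(\theta)=\theta-\frac12$.

Apply Lemma 2.2 with $N_0=\lceil Ca^{-2}\rceil$. By (9), $\sigma=2\sum_{k\ge1}\|f_k\|\le a$ if $C$ is large. Write $\widehat\theta$ for the observed frequency of heads.

- With probability $2\|f_k\|$, for $k\ge1$, toss $N_k$ times and return heads with probability $\frac12+f_k(\widehat\theta)/(2\|f_k\|)$.
- With probability $1-\sigma$, toss $N_0$ times and return heads with probability $(f(\widehat\theta)-\sigma/2)/(1-\sigma)$.

By (8), the total probability of heads is $f(\theta)$. By (10), $\|f_k\|\le C_i2^k4^{-ik}$ for $k\ge i$, uniformly in $a$. This gives the moment bounds. ∎

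Suppose that a number $H>0$ has an unbiased estimate with values in $[-A,A]$. The estimate yields a coin with $\theta=(1+H/A)/2$. Given a positive lower bound on $H$, Lemma 2.3 turns this into a coin of probability $H/(2A)$. Rejection sampling then gives the following principle.

**(R)** *Suppose that a probability density with respect to $\nu$ has a known positive lower bound, and bounded unbiased estimates of bounded mean cost. Then it can be sampled at bounded mean cost.*

**Lemma 2.4** *Let $F^1,\dots,F^d$ be estimable with bound $A$. Let $\kappa(s,\cdot)$ be $C^\infty$ on $[-A,A]^d$, with derivatives of each order $r\geq 0$ bounded uniformly in $s$, and suppose that $\kappa$ can be evaluated in one call. Then $\kappa(s,F^1,\dots,F^d)$ is estimable.*

**Proof:**
One run of each estimator yields a random point of $\{0,1\}^d$ whose $i$th coordinate has mean $(1+F^i/A)/2$. The quantity to be estimated is a smooth function $H$ of the law of this point. Apply Lemma 2.2 to $H$ with $N_0=1$. By (10), $\|H_k\|\le d_k$ for positive numbers $d_k$ that decrease faster than any power of $N_k$.

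Let $D=\sum_kd_k$. Choose $k$ with probability $d_k/D$, draw $N_k$ independent copies $v=(v_1,\dots,v_{N_k})$ of the random point, and return $D\,H_k(e(v))/d_k$. The output is bounded by $D$, and it is unbiased by (8). Since each $N_i$ with $i\le k$ divides $N_k$, it involves the values of $\kappa$ at no more than $(N_k+1)^d$ points. The requirements on $J$ and $c$ follow from the decay of $d_k$. ∎

### 2.3 Branching Corrections

The next proposition is the central step. An estimator of a density may use very many inputs. We replace it by a sampler whose mean number of inputs is controlled by the derivatives of the density alone.

**Proposition 2.5** *Let $\Phi(\mu)=F(\mu,\cdot)\nu$, where $\nu$ can be drawn from in one call, $F$ is estimable, and $F\ge a>0$. Suppose that, for some $\Lambda>0$,*

$$[F]_r\le\max(\Lambda,\Lambda^r),\qquad1\le r\le4.\tag{11}$$

*Then $\Phi$ has a sampler whose mean number of inputs is at most $Ca^{-2}\max(\Lambda,\Lambda^2)$, where $C$ is an absolute constant. The law of $(J,c)$ for this sampler depends only on $a$, $\Lambda$ and the data of the estimator.*

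**Proof:**
Note that $a\le1$. Let $A$ and $J$ refer to the given estimator.

*Step 1: a leading term and its corrections.* There are two cases.

- If $\Lambda\le a/256$, put $\delta=\Lambda$, $N_0=1$, $k_0=0$ and $F_*=F(\nu,\cdot)$. Apply Lemma 2.2 to $F_0=F-F_*$. Here $\|F_0\|\le[F]_1\le\delta$.
- Otherwise put $\delta=a/256$, $N_0=\lceil\max(1,\Lambda^2)/\delta\rceil$, $k_0=1$ and $F_*=B_{N_0}F$. Apply Lemma 2.2 to $F_0=F$.

In both cases (8) and (9) give

$$F=F_*+\sum_{k_0\le k<K}B_{N_k}F_k+F_K,\qquad\|F_k\|\le d_k:=28\cdot8^{-k}\delta\quad(k\ge k_0).\tag{12}$$

For $k\ge k_0$ and every $\mu$, the function $F_k(\mu,\cdot)$ has $\nu$-integral zero. Moreover

$$\sum_k2d_k\le64\delta\le a/4,\qquad\sum_k2d_kN_k\le112\,\delta N_0.\tag{13}$$

*Step 2: the remainder.* Let $H$ have an estimator $\widehat H(\omega;x_1,\dots,x_J)$. Draw $I_1,\dots,I_J$ independently and uniformly from $\{1,\dots,N\}$, and put $\tau(i)=\min\{i':I_{i'}=I_i\}$. If the $x_i$ are independent with law $\mu$, then $(x_{\tau(i)})_{i\le J}$ is distributed as $J$ draws from the empirical measure of $N$ independent points of law $\mu$. Therefore

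$$\widehat H(\omega;x_1,\dots,x_J)-\widehat H(\omega;x_{\tau(1)},\dots,x_{\tau(J)})\tag{14}$$

estimates $H-B_NH$, with seed $(\omega,\tau)$ and the same number of inputs.

The function $F_0$ has an estimator with $J$ inputs and bound $2A$, since $F(\nu,\cdot)$ can be estimated by calls alone. By induction, $F_k$ has an estimator with $J$ inputs and bound $A_k=2^{k+1}A$.

The conditional mean of (14) vanishes when $\tau$ is the identity, and $P(\tau\ne\mathrm{id}\mid\omega)\le J^2/N$. In the estimator of $F_K$, condition the seed on the event that the last map $\tau$ is not the identity. Let $t$ be the probability of this event. We get $F_K=tR$, where $R$ has an estimator with bound $A_K$ and $J'$ inputs, and

$$t\le\frac{E[J^2]}{N_{K-1}},\qquad t\,E[J']\le\frac{E[J^3]}{N_{K-1}} .$$

If $t=0$, then $F_K=0$ and this term is omitted. Put $u=2A_Kt$. Since $A_K/N_{K-1}\to0$, we can fix $K\ge2$ so that

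$$u\le a/4,\qquad u\,E[J']\le\Lambda.\tag{15}$$

*Step 3: a mixture.* Let $\sigma=u+\sum_{k_0\le k<K}2d_k$, so that $\sigma\le a/2$. We rewrite (12) as

$$F=(1-\sigma)\,\frac{F_*-\sigma}{1-\sigma}+\sum_{k_0\le k<K}2d_k\,B_{N_k}\Big(1+\frac{F_k}{2d_k}\Big)+u\Big(1+\frac R{2A_K}\Big).\tag{16}$$

The sampler selects one term, with probabilities $1-\sigma$, $2d_k$ and $u$.

For the $k$th term it takes $N_k$ inputs $x$ and samples the probability density $1+F_k(e(x),\cdot)/(2d_k)$. This density is at least $1/2$ for every $x$. We estimate it by running the estimator of $F_k$ on points drawn from $e(x)$, which requires no further inputs. Thus (R) applies, with a bound on the mean cost that does not depend on $x$.

The leading term is treated in the same way. In the first case we take no input and sample $(F(\nu,\cdot)-\sigma)/(1-\sigma)$. In the second we take $N_0$ inputs and sample $(F(e(x),\cdot)-\sigma)/(1-\sigma)$. Both densities are at least $a/2$.

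For the last term, draw the seed of the estimator of $R$ and take its $J'$ inputs. Keeping these fixed, let $r(z)$ be the mean output at $z$. The probability density $1+(r-\nu r)/(2A_K)$ has unbiased estimates in $[0,2]$. It can therefore be sampled directly by rejection, with two trials on average. Its average over the seed and the inputs is $1+R/(2A_K)$, because $R(\mu,\cdot)$ has $\nu$-integral zero.

By (16), the output has law $\Phi(\mu)$. There are finitely many terms, so the requirements on a procedure hold. By (13) and (15), the mean number of inputs is at most $113\Lambda$ in the first case and $2N_0+\Lambda$ in the second. In the second case $\Lambda>a/256$, so $N_0\le Ca^{-2}\max(\Lambda,\Lambda^2)$. ∎

We now replace the uniform lower bound by (5).

**Proposition 2.6** *Let $\Phi$ be admissible, with an estimator of bound $A$ that uses $J$ inputs, and let (11) hold. Let $h\ge0$ be an integer such that $t:=2A\sum_{l>h}w_l\le\varepsilon w_0/2$. Then $\Phi$ has a sampler whose mean number of inputs is at most*

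$$\frac C{\varepsilon^2}\Big(4^h\max(\Lambda,\Lambda^2)+A^3E[J]\sum_{l>h}4^lw_l\Big),\tag{17}$$

*where $C$ is absolute. The law of $(J,c)$ for this sampler depends only on $\varepsilon$, $w$, $h$, $\Lambda$ and the data of the estimator.*

**Proof:**
Note that $A\ge1$, since $F$ is a probability density. For each $l>h$, do the following with probability $t_l=2Aw_l$. Draw $z$ from $\nu^l$ and toss a coin of probability $F(\mu,z)/(2A)$, using Lemma 2.3 with $a=\varepsilon2^{-l}/(2A)$. Return $z$ on heads, and a draw from $\nu^0$ on tails.

The number of inputs is fixed before they are seen. It has all moments by Lemma 2.3 and (4), and its mean contributes the second term of (17). With $B=E_0\cup\dots\cup E_h$, these cases contribute to the law of the output the measure

$$F1_{B^c}\,\nu+\big(t-\nu(F1_{B^c})\big)\,\nu^0 .$$

With the remaining probability $1-t$ we must therefore sample the following density with respect to $\nu(\,\cdot\mid B)$:

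$$G(\mu,z)=\frac{\nu(B)}{1-t}\Big(F(\mu,z)-\big(t-\nu(F(\mu,\cdot)1_{B^c})\big)\frac{1_{E_0}(z)}{w_0}\Big),\qquad z\in B.$$

Put $G=1$ outside $B$. The prefactor lies in $[1,2]$, and the subtracted term lies in $[0,\varepsilon/2]$ and vanishes outside $E_0$. Hence $G\ge\varepsilon2^{-h-1}$. Also $G$ is estimable, and $[G]_r\le4[F]_r$ for $r\ge1$. Proposition 2.5, with $4\Lambda$ in place of $\Lambda$, gives the first term of (17). ∎

## 3 Exact Simulation Theorems

In this section $(\Phi_n)$ is any **uniformly admissible** sequence. This means that the maps are admissible with the same $\varepsilon$, $(E_l)$, $(w_l)$ and estimator data. The reference laws may vary with $n$. We put $\widehat\eta_n=\Phi_{0,n}(\widehat\eta_0)$.

### 3.1 Sensitivity of the Flow

We first show that the Lipschitz constants control the higher derivatives.

**Lemma 3.1** *Suppose that $L_m\le C_0\rho^m$ for all $m$, where $\rho>0$ and $\rho\ne1$. Then for $m\ge1$ the density of $\Phi_{p,p+m}$ satisfies (11) with $\Lambda=C\rho^m$, where $C$ does not depend on $p$ or $m$.*

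**Proof:**
The series (6) and all its derivatives converge uniformly. Hence each $\Phi_n$ has Fréchet derivatives of all orders on the convex set $\mathbf M_1(E)$. They are bounded uniformly in $n$ for the supremum norm of the output density, and so also for total variation.

Let $a_r(m)$ be the supremum over $p$ and $\mu$ of the norm of $D^r\Phi_{p,p+m}(\mu)$ in total variation. We claim that

$$a_r(m)\le C_r\max(\rho^m,\rho^{rm}).\tag{18}$$

For probabilities $\beta$ and $\beta'$, compare the images of $(1-t)\mu+t\beta$ and $(1-t)\mu+t\beta'$, and let $t\to0$. This gives $a_1(m)\le L_m$.

For $r\ge2$, repeated use of the chain rule gives

$$D^r\Phi_{p,n}=\sum_{k=p}^{n-1}D\Phi_{k+1,n}\sum_{\pi}D^{|\pi|}\Phi_{k+1}\big[D^{|B|}\Phi_{p,k}:B\in\pi\big].$$

Here $\pi$ runs over the partitions of $\{1,\dots,r\}$ into at least two blocks, and all derivatives are evaluated along the orbit. Every block has fewer than $r$ elements, so we may use induction on $r$. We obtain

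$$a_r(m)\le C\sum_{i<m}\rho^{m-i-1}\rho^{2i}\le C'\rho^m\quad(\rho<1),\qquad a_r(m)\le C\sum_{i<m}\rho^{m-i-1}\rho^{ri}\le C'\rho^{rm}\quad(\rho>1).$$

This proves (18). Finally, the chain rule for $\Phi_n\circ\Phi_{p,n-1}$, with the derivatives of $\Phi_n$ measured in the supremum norm, gives the same bounds for the density. ∎

The next lower bound holds even for algorithms that decide how many inputs to read after looking at them.

**Lemma 3.2** *Suppose that an algorithm reads independent inputs of law $\mu$ one at a time, stops, and returns a point of law $\Phi_{p,n}(\mu)$. Suppose that it does so for every $\mu$, reading at most $b$ inputs on average. Then $\mathrm{Lip}(\Phi_{p,n})\le b$. If $p\ge1$, then also $\mathrm{Lip}(\Phi_{p-1,n})^2\le Cb$, where $C$ does not depend on $p$ or $n$.*

**Proof:**
Run the algorithm on $\mu$ and $\mu'$ with the same auxiliary randomness and maximally coupled inputs. By Wald's identity, the coupling fails on one of the inputs read in the first run with probability at most $b\|\mu-\mu'\|$. Otherwise the outputs agree. This proves the first claim.

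For the second, let $\mu=\Phi_p(\beta)$ and $\mu'=\Phi_p(\beta')$, and let $F$ be the density of $\Phi_p$. By (5), the relative entropy satisfies

$$\mathrm{Ent}(\mu\mid\mu')\le\int\frac{(F(\beta,z)-F(\beta',z))^2}{F(\beta',z)}\,\nu(dz)\le\frac{[F]_1^2}{\varepsilon}\,\|\beta-\beta'\|^2\sum_l2^lw_l .$$

By Wald's identity again, the relative entropy between the two stopped runs is at most $b\,\mathrm{Ent}(\mu\mid\mu')$. Pinsker's inequality now gives $\|\Phi_{p-1,n}(\beta)-\Phi_{p-1,n}(\beta')\|^2\le Cb\|\beta-\beta'\|^2$. ∎

### 3.2 Main Results

**Theorem 3.3** *For every uniformly admissible sequence,*

$$\lim_{m\to\infty}\frac1m\log b_m=\max(\lambda,2\lambda).$$

*In particular, $b_m<1$ for some $m\geq 1$ if and only if $\lambda<0$. If $E_0=E$ and $L_m\asymp\rho^m$ with $\rho\ne1$, then $b_m\asymp\max(\rho^m,\rho^{2m})$.*

**Proof:**
Lemma 3.2 gives

$$b_m\ge\max\big(L_m,\;L_{m+1}^2/C\big).\tag{19}$$

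Since $L_m\ge e^{\lambda m}$ by submultiplicativity, this proves the lower bound. It also shows that $b_m<1$ forces $\lambda<0$.

For the upper bound, note that every estimable density satisfies (11) for some $\Lambda$ that depends only on the data. By Proposition 2.6, the maps $\Phi_n$ have samplers with a common law of $(J,c)$. Nest these samplers to obtain a sampler for $\Phi_{p,p+m-1}$, whose seed is the tree of all the seeds used. Feed independent outputs of it to the estimator of the density of $\Phi_{p+m}$.

This shows that $\Phi_{p,p+m}$ is admissible, with data that do not depend on $p$. Its estimator has the original bound $A$ and uses at most $C_1^m$ inputs on average, for some constant $C_1$.

Let $\rho\ne1$ satisfy $L_m\le C_0\rho^m$ for all $m$. Any $\rho>e^\lambda$ other than $1$ will do. Let $\gamma>0$. For large $m$ we may apply Proposition 2.6 to $\Phi_{p,p+m}$, with $h=\lceil\gamma m\rceil$ and with $\Lambda$ from Lemma 3.1. By (4), $C_1^m\sum_{l>h}4^lw_l$ tends to zero faster than any exponential in $m$. We obtain a sampler whose mean number of inputs is at most

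$$C\,4^{\gamma m}\max(\rho^m,\rho^{2m}),\tag{20}$$

where $C$ does not depend on $p$ or $m$. Letting $\gamma\downarrow0$ and $\rho\downarrow e^\lambda$ proves the limit.

If $E_0=E$, take $h=0$. The factor $4^{\gamma m}$ is then absent, and (19) gives the matching lower bound. ∎

**Theorem 3.4** *Let $(\Phi_n)$ be uniformly admissible, with $L_m\le C_0\rho^m$ for all $m$.*

1. *If $\rho<1$, there is an algorithm that returns, for any $n$, a point of law exactly $\widehat\eta_n$ at mean cost at most $C$. The mean number of its calls that concern time $k$ is at most $C\vartheta^{n-k}$, for some $\vartheta<1$.*
2. *If $1<\rho<\rho'$, there is such an algorithm with mean cost at most $C(\rho')^{2n}$.*

*The algorithms use the model only through calls. They, and the constants, depend only on $C_0$, $\rho$, $\rho'$, $\varepsilon$, $w$ and the given estimators.*

**Proof:**
Choose $\gamma$ small and then $m$ large, so that (20) is at most $b$. Here $b=1/2$ in the first case and $b=(\rho')^{2m}$ in the second. With $m$ now fixed, the samplers of the maps $\Phi_{p,p+m}$ have bounded mean cost.

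For $n<m$, nest the one step samplers and feed them draws from $\widehat\eta_0$. For $n\ge m$, draw the seed of the sampler of $\Phi_{n-m,n}$, obtain its $J$ inputs by independent runs of the algorithm at time $n-m$, and apply the sampler.

By induction the output has law $\widehat\eta_n$. Since $J$ is independent of the recursive runs, the mean costs satisfy $T_n\le C+b\,T_{n-m}$. This gives both cost bounds. In the first case, the $i$th block before time $n$ is used at most $2^{-i}$ times on average, which gives the geometric estimate. ∎

The exponent $\lambda$ measures the worst case over all initial laws. For an equilibrium, local stability is enough.

**Corollary 3.5** *Let $\Phi_n=\Phi$ for all $n$, with $\Phi$ admissible, and suppose that $\widehat\eta_n$ converges in total variation to a fixed point $\eta$. Suppose that for some $\delta>0$ and $\rho<1$, every iterate $\Phi^m$ is $C_0\rho^m$-Lipschitz on the ball of radius $2\delta$ about $\eta$. Then $\eta$ can be sampled exactly at finite mean cost. The algorithm uses these constants and a time $n_1$ with $\|\widehat\eta_{n_1}-\eta\|\le\delta/(1+[F]_1)$, where $F$ is the density of $\Phi$.*

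**Proof:**
Put $\mu_1=\widehat\eta_{n_1}$, which can be sampled at finite mean cost. Let

$$\Delta(\mu)=\int\big(F(\mu,z)-F(\mu_1,z)\big)^2\nu(dz),\qquad\chi=f(\Delta),$$

where $f$ is smooth, takes values in $[0,1]$, equals $1$ on $(-\infty,\delta^2]$ and vanishes on $[4\delta^2,\infty)$. By Lemma 2.4, $\chi$ is estimable. Hence the map

$$\Gamma(\mu)=\chi(\mu)\,\Phi^{m+1}(\mu)+(1-\chi(\mu))\,\Phi^{m+1}(\mu_1)$$

is admissible. Since $\Delta(\eta)\le\delta^2$, we have $\Gamma(\eta)=\eta$.

The derivative of $\Gamma$ vanishes where $\Delta>4\delta^2$. Elsewhere $\|\Phi(\mu)-\Phi(\mu_1)\|\le\delta$, while $\|\Phi(\mu_1)-\eta\|\le\delta/2$. Both images are then interior to the ball, so $\|D\Gamma(\mu)\|\le C\rho^m$. Fix $m$ so that $\Gamma$ is a strict contraction of $\mathbf M_1(E)$.

By (20), some iterate $\Gamma^i$ has a sampler with $E[J]\le1/2$. Apply it recursively, with no initial time. The resulting Galton–Watson tree has mean size at most $2$, so the algorithm stops and has finite mean cost.

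If we cut the tree at depth $k$ and insert independent points of law $\eta$ there, the output has law $\eta$. This changes the output with probability at most $2^{-k}$. Letting $k\to\infty$ finishes the proof. ∎

## 4 Application to the Nonlinear Filtering Problem

We return to (1). The signal $X$ moves from time $n-1$ to time $n$ by a kernel that may depend on the past observations and on $\widehat\eta_{n-1}$. We fix an observation record, write this kernel as $K_{n,\widehat\eta_{n-1}}$, and write $g_n(x)$ for the likelihood of $y_n$ when $X_n=x$. We assume the following.

**(H1)** There are reference laws $\nu_n$ and constants $c_n>0$, which need not be known, such that

$$g_n(z)K_{n,\mu}(x,dz)=c_n\,q_{n,\mu}(x,z)\,\nu_n(dz),\qquad\varepsilon2^{-l}\le q_{n,\mu}(x,z)\le1\quad\text{for }z\in E_l .$$

**(H2)** The functions $q_{n,\mu}(x,z)$ are estimable, with parameter $s=(x,z)$ and with data that do not depend on $n$.

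If $K_{n,\mu}$ does not depend on $\mu$, (H2) holds as soon as $q_n$ can be evaluated. In general it is checked with Lemma 2.4, as in the examples below.

**Proposition 4.1** *Under (H1) and (H2), the maps in (1) are uniformly admissible. In particular (3) holds.*

**Proof:**
The functions $u(\mu,z)=\int\mu(dx)\,q_{n,\mu}(x,z)$ and $v(\mu)=\int u(\mu,z)\,\nu_n(dz)$ are estimable, and $\varepsilon w_0\le v\le1$. The density of $\Phi_n(\mu)$ is $u/v\ge u$, so (5) holds. It is estimable by Lemma 2.4, after we extend $1/v$ smoothly below $\varepsilon w_0$. ∎

The next proposition adapts the usual stability argument (see [8]) to (H1). Put $W=8\varepsilon^{-2}\sum_l4^lw_l$.

**Proposition 4.2** *Assume (H1), with kernels that do not depend on $\mu$. Fix $n$, and define $h_n=1$ and $h_{k-1}(x)=\int q_k(x,z)h_k(z)\nu_k(dz)$. Then $\sup h_k\le W\inf h_k$ for all $k\le n$. Moreover*

$$L_m\le W(1-1/W)^m .$$

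**Proof:**
Let $\underline q=\varepsilon2^{-l}$ on $E_l$, so that $\nu_k(\underline q^{-2})=W/8$. By Markov's inequality, $\nu_k(\underline q<2/W)\le1/(2W)$. If $\sup h_k\le W\inf h_k$, this set carries at most half of $\nu_k(h_k)$. Hence

$$\nu_k(\underline q\,h_k)\ge\nu_k(h_k)/W.\tag{21}$$

Since $\nu_k(\underline q\,h_k)\le h_{k-1}\le\nu_k(h_k)$, the first claim follows by backward induction.

The Markov kernel $P_k(x,dz)=q_k(x,z)h_k(z)\nu_k(dz)/h_{k-1}(x)$ dominates the measure $\underline q\,h_k\nu_k/\nu_k(h_k)$. By (21), it contracts total variation by the factor $1-1/W$. Finally,

$$\Phi_{p,n}(\mu)=\frac{h_p\,\mu}{\mu(h_p)}\,P_{p+1}\cdots P_n,$$

and the map $\mu\mapsto h_p\mu/\mu(h_p)$ has Lipschitz constant at most $\sup h_p/\inf h_p$. ∎

**Theorem 4.3** *Assume (H1) and (H2). If the kernels depend on $\mu$, assume also that $L_m\le C_0\rho^m$ for known constants $C_0$ and $\rho<1$. Then there is a constant $C$ such that, for every $n$:*

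1. *a point of law exactly $\widehat\eta_n$ can be drawn at mean cost at most $C$;*
2. *a path with exactly the conditional law of $(X_0,\dots,X_n)$ given $y_0,\dots,y_n$ can be drawn at mean cost at most $C(n+1)$.*

**Proof:**
The first claim follows from Propositions 4.1 and 4.2 and Theorem 3.4.

For the second, put $q_k=q_{k,\widehat\eta_{k-1}}$. The conditional law of the path is proportional to

$$\widehat\eta_0(dx_0)\prod_{k=1}^nq_k(x_{k-1},x_k)\,\nu_k(dx_k).$$

We sample it backwards, starting with $X_n$ of law $\widehat\eta_n$. Given $X_k=z\in E_l$, the law of $X_{k-1}$ is proportional to $\widehat\eta_{k-1}(dx)\,q_k(x,z)$. Propose $x$ from $\widehat\eta_{k-1}$ and accept it with probability $q_k(x,z)/(2A)$, where $A\ge1$ bounds the estimator in (H2).

The acceptance coin comes from (H2) and Lemma 2.3, with independent exact samples of $\widehat\eta_{k-1}$ as inputs. One trial has mean cost $O(4^l)$, and the mean number of trials is $O(2^l)$.

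Apply the first claim of Proposition 4.2 to the frozen kernels $q_k$. The conditional law of $X_k$ is proportional to $h_k\widehat\eta_k$, so for $k\ge1$ its density with respect to $\nu_k$ is at most $W/(\varepsilon w_0)$. Each backward step therefore has mean cost at most $C\sum_l8^lw_l<\infty$. ∎

Under the hypotheses of Theorem 4.3, let $\widehat\eta_n^N$ be the empirical measure of $N$ independent runs. The particles do not interact, their total mean cost is at most $CN$, and for every $n$ and every bounded $f$,

$$E\big[\widehat\eta_n^Nf\big]=\widehat\eta_nf,\qquad E\big[(\widehat\eta_n^Nf-\widehat\eta_nf)^2\big]=\frac1N\,\widehat\eta_n\big((f-\widehat\eta_nf)^2\big).$$

*Remark 4.4:*
In general the branching numbers cannot be bounded. If $J$ is bounded, (2) is a polynomial along every segment of $\mathbf M_1(E)$. For an ordinary filter, $\Phi_{p,n}(\mu)f$ is a ratio of two affine functions along a segment. Such a ratio is a polynomial only if it is constant or its denominator is constant.

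**Example 1** *Let $K_{n,\mu}(x,dz)=k_{n,\mu}(x,z)\nu(dz)$, with*

$$k_{n,\mu}(x,z)=\kappa_n\Big(x,z,\int a_n(x,z,u)\,\mu(du)\Big)\in[\varepsilon_1,1/\varepsilon_1].$$

*Suppose that $a_n$ takes values in a fixed cube $[-M,M]^d$, and that on this cube the derivatives of $\kappa_n$ in its last argument are bounded, for each order, uniformly in $n$, $x$ and $z$. For any likelihoods with $0<\nu(g_n)<\infty$, (H1) holds with $E_0=E$, $\nu_n=g_n\nu/\nu(g_n)$ and $q=\varepsilon_1k$. Condition (H2) follows from Lemma 2.4.*

*If $\nu_k$ is sampled by rejection from $\nu$, then in the stable case an exact sample of $\widehat\eta_n$ uses on average at most*

$$C\sum_{1\le k\le n}\vartheta^{n-k}\,\frac{\sup g_k}{\nu(g_k)}$$

*evaluations of $g_1,\dots,g_n$. For an ordinary filter, $C$ and $\vartheta$ depend only on $\varepsilon_1$. If moreover $Y_k=H(X_k)+V_k$, with $H$ bounded and $V_k$ standard Gaussian, the ratio in the sum is at most $\exp(2\|H\|\,|Y_k|+\|H\|^2/2)$. The mean cost is then bounded uniformly in time after averaging over the observations as well.*

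**Example 2** *Consider the Gaussian model of [7]. Here $E=\mathbb R$, and $K_{n,\mu}(x,\cdot)$ is normal with variance $1$ and mean $v=\int a_n(x,u)\mu(du)$, where $|a_n|\le M$. Suppose that $\varepsilon_1\le g_n\le1$. Take $\nu_n(dz)$ proportional to $\exp(-z^2/2+(M+1)|z|)\,dz$, and*

$$q_{n,\mu}(x,z)=g_n(z)\exp\big(zv-v^2/2-(M+1)|z|\big).$$

*Let $E_l$ be the set where $l\le(2M+1)|z|/\log2<l+1$. Then (4) and (H1) hold with $\varepsilon=\varepsilon_1e^{-M^2/2}/2$. All derivatives of $q$ in $v\in[-M,M]$ are bounded uniformly in $z$, so (H2) holds. The function $a_n$ need not be a finite sum of products.*

**Example 3** *Let $E=\{-1,1\}$ and $g_n\equiv1$, and let $K_{n,\mu}(x,\cdot)$ have mean $\tanh\big(\beta\int u\,\mu(du)\big)$, with $\beta>0$. This is a case of Example 1, with $L_m=\beta^m$. By Theorem 3.3, $b_m\asymp\beta^m$ for $\beta<1$ and $b_m\asymp\beta^{2m}$ for $\beta>1$, so both regimes of (3) occur. For $\beta=1$, the flow converges to its equilibrium uniformly over initial laws, and yet $b_m\ge1$ for all $m$. In contrast with linear chains, uniform forgetting alone does not give a subcritical representation.*
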